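\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cB}{\overline{\mathbb B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{center}
{\bf On Sums of Quasiconvex and Strongly Quasiconvex Functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
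\end{center}

{\small{\bf Abstract.} We prove that every $C^2$ function on $\R^n$, $n\ge2$, is the sum of a strongly convex function and $3n-1$ quasiconvex functions. The number $3n-1$ is optimal, even if discontinuous summands and a bounded error are allowed. For semiconvex functions, the optimal number is $2n$ on $\R^n$ and $n$ on a bounded open convex set, where all summands can be taken strongly quasiconvex. For arbitrary $C^2$ functions on a bounded open convex set, it is $mn$ if the set is the interior of a polytope with $m$ facets, and no finite number suffices otherwise. In a Hilbert space, we show that the least number of strongly quasiconvex summands of a $C^2$ function near a point is one more than the extended Morse index of its Hessian on the kernel of its derivative. Finally, for $n\ge 2$ we construct a function whose gradient is H\"older continuous of every order below one and which is not a finite sum of quasiconvex functions on any ball.}

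\section{Introduction and Preliminaries}

Much of the usefulness of convexity comes from its stability under addition: an objective built from convex costs and convex penalties is again convex. The main notions of generalized convexity do not have this property. We recall them in the form used by Nam and Sharkansky \cite{NS}.

\begin{definition}
Let $\Omega$ be a convex subset of a normed space, and let $\sigma\ge0$. A function $g\colon\Omega\to\R$ is $\sigma$-{\em quasiconvex} if
\[
g(\lambda x+(1-\lambda)y)\le\max\{g(x),g(y)\}-\frac\sigma2\lambda(1-\lambda)\|x-y\|^2
\]
for all $x,y\in\Omega$ and $\lambda\in(0,1)$. It is {\em quasiconvex} if this holds with $\sigma=0$, and {\em strongly quasiconvex} if it holds with some $\sigma>0$. Replacing the maximum by $\lambda g(x)+(1-\lambda)g(y)$, with $\sigma>0$, defines $\sigma$-{\em strong convexity}.
\end{definition}

Strong quasiconvexity goes back to Polyak \cite{Polyak}; see \cite{GLM,Lara22} for its recent theory and algorithms. The paper \cite{NS} develops a calculus for it in normed spaces and shows by an example that addition is missing from this calculus: a sum of two strongly quasiconvex functions need not be quasiconvex. Yet sums cannot be avoided, since even the proximal mapping studied there minimizes one. This raises two questions. Which functions are sums of quasiconvex or strongly quasiconvex functions? How many summands do they need?

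Earlier work on sums has mostly asked when a sum remains quasiconvex. For summands in separate variables, this was answered by Debreu and Koopmans \cite{DK} and Crouzeix and Lindberg \cite{CL}; see \cite{ABM,Lara26} for recent developments. The representation theorem closest to ours is that of Hartman \cite{Hartman}, by which every $C^2$ function on an open convex subset of $\R^n$ is a difference of two convex functions. We allow no subtraction, and the answer then depends on the dimension and on the shape of the domain. Following the practice of global optimization \cite{KTT}, we count only the nonconvex terms.

\begin{definition}
The {\em quasiconvex rank} $\rk(f)$ of $f\colon\Omega\to\R$ is the least $k\ge0$ such that
\[
f=g_0+g_1+\dots+g_k\quad\text{on }\Omega,
\]
where $g_0$ is convex and $g_1,\dots,g_k$ are quasiconvex. If there is no such $k$, then $\rk(f)=\infty$.
\end{definition}

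A function $f$ on an open convex subset of $\R^n$ is {\em semiconvex} if $f+\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$. It is {\em locally semiconvex} if it is semiconvex on a ball around each point. Functions with Lipschitz gradient are semiconvex, and $C^2$ functions are locally semiconvex. Our main result is the following.

\begin{theorem}\label{main}
Let $n\ge2$, and let $\Omega\subset\R^n$ be nonempty, bounded, open, and convex. The largest quasiconvex rank is
\begin{enumerate}
\item $n$, among semiconvex functions on $\Omega$;
\item $2n$, among semiconvex functions on $\R^n$;
\item $3n-1$, among locally semiconvex functions on $\R^n$;
\item $mn$, among locally semiconvex functions on $\Omega$, if $\overline\Omega$ is a polytope with $m$ facets; it is $\infty$ if $\overline\Omega$ is not a polytope.
\end{enumerate}
Each value is attained by a $C^\infty$ function. Each finite upper bound holds with $g_0$ strongly convex, and in {\rm(a)} all summands can be taken strongly quasiconvex.
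\end{theorem}

The upper bounds are explicit constructions. The one in (c) uses Gale's configuration of points on the sphere \cite{Gale}. The main difficulty is in the lower bounds, because the summands may be discontinuous, may be far larger than their sum, and may cancel one another. We handle this with an inequality for second differences averaged along a segment, whose error depends only on how small the summand becomes near that segment. The Borsuk--Ulam theorem then removes the error for any $n-1$ summands at once. The pairing of Gale's lemma with the Borsuk--Ulam theorem is familiar from B\'ar\'any's proof of Kneser's conjecture \cite{Barany}.

The paper proceeds as follows. Section 2 constructs the decompositions. Section 3 proves the inequalities for second differences, and Section 4 uses them to complete the proof of Theorem~\ref{main}. In Section 5 we find the exact local number of strongly quasiconvex summands in a Hilbert space. Section 6 shows that the smoothness assumption is sharp, and that on $\R^n$ not even supercoercive polynomials can always be split into strongly quasiconvex terms.

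All functions are real-valued, and no regularity of summands is assumed. The space $\R^n$ carries the Euclidean norm. We write $\B(x;r)$ and $\cB(x;r)$ for open and closed balls, and $t_+=\max\{t,0\}$. Inequalities between Hessians are inequalities between quadratic forms.

\section{Decompositions into Quasiconvex Summands}

In this section, we prove the upper bounds in Theorem~\ref{main}. Our first lemma shows that a steep linear term compensates for a lack of convexity in one direction.

\begin{lemma}\label{tilt}
Let $\Omega$ be a convex subset of a normed space, and let $\xi$ be a linear functional with $|\xi(x-y)|\le D$ for $x,y\in\Omega$. Suppose that $h$ is $L$-Lipschitz on $\Omega$ and that $h+M\xi^2$ is $2\sigma$-strongly convex, where $M,\sigma>0$. If $C\ge MD+L\sqrt{2M/\sigma}$, then $g=h+C\xi$ is $\sigma$-quasiconvex.
\end{lemma}
\begin{proof}
Put $d=\|x-y\|$ and $\delta=|\xi(x-y)|$. Since $g+M\xi^2$ is $2\sigma$-strongly convex,
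\begin{align*}
g(\lambda x+(1-\lambda)y)&\le\lambda g(x)+(1-\lambda)g(y)-\lambda(1-\lambda)(\sigma d^2-M\delta^2)\\
&\le\max\{g(x),g(y)\}-\lambda(1-\lambda)\big(|g(x)-g(y)|+\sigma d^2-M\delta^2\big).
\end{align*}
This is enough if $M\delta^2\le\sigma d^2/2$. Otherwise $d\le\delta\sqrt{2M/\sigma}$, so $|g(x)-g(y)|\ge C\delta-Ld\ge MD\delta\ge M\delta^2$, which is again enough.
\end{proof}

\begin{proposition}\label{upab}
\begin{enumerate}
\item Let $f$ be semiconvex on a bounded open convex subset of $\R^n$, and let $\sigma>0$. Then $f$ is the sum of a $\sigma$-strongly convex function and $n$ quadratic functions that are $\sigma$-quasiconvex on this set.
\item Every semiconvex function on $\R^n$ is the sum of a strongly convex function and $2n$ quasiconvex functions.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $g_i(x)=\sigma\|x\|^2-Mx_i^2+Cx_i$ for $i=1,\dots,n$. Choose $M$ so large that
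\[
g_0=f-\sum_ig_i=f+(M-n\sigma)\|x\|^2-C\sum_ix_i
\]
is $\sigma$-strongly convex. Then choose $C$ by Lemma~\ref{tilt}.

(b) The functions $-M(\pm x_i)_+^2$ are monotone functions of linear forms, so they are quasiconvex. Their sum is $-M\|x\|^2$, and $f+M\|\cdot\|^2$ is strongly convex for large $M$.
\end{proof}

If the Hessian is unbounded below, coordinate directions no longer suffice. We replace them by the vectors of Gale's lemma \cite{Gale}, realized on the moment curve as in \cite[Section 3.5]{Matousek}. We include a proof.

\begin{lemma}\label{gale}
There exist unit vectors $a_1,\dots,a_{3n-1}\in\R^n$, any $n$ of which are linearly independent, such that for every $w\ne0$ at least $n$ of the numbers $\la a_i,w\ra$ are positive.
\end{lemma}
\begin{proof}
Normalize the vectors $(-1)^i(1,i,\dots,i^{n-1})$. Independence follows from the Vandermonde determinant. The sign of $\la a_i,w\ra$ is that of $(-1)^iP(i)$, where $P$ is a nonzero polynomial of degree $d\le n-1$.

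Suppose that at most $n-1$ of these numbers are positive. Then at least $(3n-2)-2(n-1)=n$ pairs $(i,i+1)$ have both numbers nonpositive. Let $\Pi$ be a polynomial with $\Pi(i)=(-1)^i$ for $1\le i\le3n-1$. For every $\eps>0$, the polynomial $P-\eps\Pi$ has a zero in each of the corresponding $n$ open intervals. By Rolle's theorem, its $d$-th derivative vanishes somewhere in $[1,3n-1]$. This is impossible for small $\eps$, since $P^{(d)}$ is a nonzero constant.
\end{proof}

Below we use the fact that a locally convex function on an open convex set is convex. In particular, a locally semiconvex function has a single constant $\mu$ on each compact convex subset of its domain.

\begin{theorem}\label{upc}
Every locally semiconvex function $f$ on $\R^n$ is the sum of a strongly convex function and $3n-1$ quasiconvex functions of class $C^\infty$.
\end{theorem}
\begin{proof}
Take $a_i$ from Lemma~\ref{gale}. The $n$-th largest of the numbers $\la a_i,w\ra$ is continuous and positive on the unit sphere, so it is at least some $\delta>0$. There is also $c>0$ such that $\sum_{i\in J}\la a_i,v\ra^2\ge c\|v\|^2$ whenever $|J|=n$.

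Choose a nondecreasing function $\mu\colon[0,\infty)\to[0,\infty)$ such that $f+\frac12\mu(R)\|\cdot\|^2$ is convex on $\B(0;R+1)$. Choose a convex $\ph\in C^\infty(\R)$ that vanishes on $(-\infty,-2]$ and satisfies
\[
c\,\ph''(t)\ge\mu\Big(\frac{t+1}{\delta}\Big)+1\quad\text{for }t\ge-1.
\]
Since $\ph$ is nondecreasing, each $g_i=-\ph(\la a_i,\cdot\ra)$ is quasiconvex.

Fix $x\in\R^n$. For at least $n$ indices $i$, we have $\la a_i,y\ra\ge\delta\|x\|-1$ for all $y\in\B(x;1)$. Hence the Hessian of $-\sum_ig_i$ is at least $(\mu(\|x\|)+1)I$ on this ball. It follows that $f-\sum_ig_i-\frac12\|\cdot\|^2$ is locally convex, and therefore convex.
\end{proof}

On a polytope, linear-fractional functions play the role of linear forms.

\begin{theorem}\label{upd}
Let $\Omega$ be the interior of an $n$-dimensional polytope with $m$ facets. Every locally semiconvex function $f$ on $\Omega$ is the sum of a strongly convex function and $mn$ quasiconvex functions of class $C^\infty$.
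\end{theorem}
\begin{proof}
Choose a nonincreasing $\rho\colon(0,\infty)\to[1,\infty)$ such that $f+\frac12(\rho(t)-1)\|\cdot\|^2$ is convex on $\{x\in\Omega:\dist(x,\partial\Omega)>t/4\}$.

Fix a facet $F$. Use orthonormal affine coordinates $(y_1,\dots,y_{n-1},\ell)$ in which $\ell=0$ on $F$, and $0<\ell\le D$ and $1\le y_k\le D$ on $\Omega$. Choose a smooth increasing function $\ph$ on $[1/D,\infty)$ with $\ph''(u)\ge4D^2\rho(1/u)$.

Differentiate $u=y_k/\ell$ in a direction $(w,\tau)\in\R^{n-1}\times\R$. We get $\dot u=(w_k-u\tau)/\ell$ and $\ddot u=-2\dot u\tau/\ell$. The second derivative of $\ph(u)$ is therefore
\[
\ph''\dot u^2-\frac{2\ph'\dot u\tau}{\ell}\ \ge\ \frac{\ph''\dot u^2}{2}-\frac{2(\ph')^2\tau^2}{\ph''\ell^2}\ \ge\ \frac{\ph''w_k^2}{4\ell^2}-\Big(\frac{\ph''u^2}{2}+\frac{2(\ph')^2}{\ph''}\Big)\frac{\tau^2}{\ell^2}.
\]
Since $1/\ell\le u\le D/\ell$, this is at least $\rho(\ell)w_k^2-\beta(\ell)\tau^2$ for some continuous function $\beta\ge0$ on $(0,D]$. Choose a smooth nonincreasing $\psi$ on $(0,D]$ with $\psi''\ge\rho+(n-1)\beta$, and put
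\[
\Phi_F=\psi(\ell)+\sum_{k=1}^{n-1}\ph(y_k/\ell).
\]
Then $\Phi_F''\ge\rho(\ell)I$. Each of the $n$ terms of $-\Phi_F$ is a monotone function of an affine or linear-fractional function, so it is quasiconvex.

The function $\Phi=\sum_F\Phi_F$ satisfies $\Phi''(x)\ge\rho(\dist(x,\partial\Omega))I$. If $t=\dist(x,\partial\Omega)$, then $\Phi''\ge\rho(2t)I$ on $\B(x;t/2)$, and $f+\frac12(\rho(2t)-1)\|\cdot\|^2$ is convex there. Thus $f+\Phi$ is $1$-strongly convex.
\end{proof}

\section{Second Differences of Quasiconvex Functions}

In this section, we develop the tools for the lower bounds. We start with the regularity that a summand has automatically. Part (a) is well known (see \cite{Crouzeix}), and part (c) is a weak form of the supercoercivity theorems in \cite{Lara22,NS}.

\begin{lemma}\label{reg}
Let $g_1,\dots,g_k$ be quasiconvex on an open convex set $\Omega\subset\R^n$.
\begin{enumerate}
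\item Each $g_i$ is continuous almost everywhere.
\item If $\sum_ig_i$ is locally bounded, then so is each $g_i$.
\item A locally bounded strongly quasiconvex function on $\R^n$ is bounded below.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $g_i$ is continuous outside the boundaries of the convex sets $\{g_i<s\}$ with $s$ rational. These boundaries are null sets.

(b) On a simplex, each $g_i$ is at most its largest value at a vertex. The upper bounds for the other summands then give a lower bound for $g_i$.

(c) For $\|x\|>1$ we have $g(x/\|x\|)\le\max\{g(0),g(x)\}-\frac\sigma2(\|x\|-1)$. Hence $g(x)\to\infty$ as $\|x\|\to\infty$.
\end{proof}

The next lemma says that a sum of at most $n$ terms has no strict local maximum.

\begin{lemma}\label{ray}
Let $\Omega\subset\R^n$ be open and convex, and let $f=g_1+\dots+g_k$ be continuous on $\Omega$, where $k\le n$ and $g_i$ is $\sigma_i$-quasiconvex. Put $\sigma=\sum_i\sigma_i$. For each $x_0\in\Omega$ there is a unit vector $v$ such that
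\[
f(x_0+tv)\ge f(x_0)+\frac\sigma8t^2\quad\text{whenever }t>0\text{ and }x_0+tv\in\Omega.
\]
\end{lemma}
\begin{proof}
Let $x$ be a point of continuity of all $g_i$, and let $\eps>0$. Then $x$ is outside the closure of the convex set $\{g_i<g_i(x)-\eps\}$. By separation, there is $a_i$ such that $g_i(y)\ge g_i(x)-\eps$ whenever $y\in\Omega$ and $\la a_i,y-x\ra\ge0$. Take a unit vector $v$ orthogonal to $a_1,\dots,a_{k-1}$ with $\la a_k,v\ra\ge0$. For $t>0$ with $y=x+tv\in\Omega$,
\[
g_i(x)-\eps\le g_i\Big(\frac{x+y}2\Big)\le\max\{g_i(x),g_i(y)\}-\frac{\sigma_i}8t^2\le g_i(y)+\eps-\frac{\sigma_i}8t^2.
\]
Summing gives $f(x+tv)\ge f(x)+\sigma t^2/8-2k\eps$. Now let $x\to x_0$ and $\eps\to0$ along a sequence for which $v$ converges.
\end{proof}

A single point thus detects only $n$ summands. To detect more, we average along a segment. For $p,q,v\in\R^n$, put $\gamma(t)=(1-t)p+tq$ and
\[
\Delta_v(g;p,q)=\int_0^1\big[g(\gamma(t)+v)+g(\gamma(t)-v)-2g(\gamma(t))\big]\,dt.
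\]
This expression is linear in $g$ and nonnegative for convex $g$. The following estimate uses the level-set argument from the one-dimensional Pr\'ekopa--Leindler inequality; compare \cite{BL}. Its error term does not involve the large values of $g$.

\begin{lemma}\label{key}
Let $g$ be quasiconvex and bounded on the parallelogram $[p,q]+[-v,v]$, and let $m_\pm=\inf_{0\le t\le1}g(\gamma(t)\pm v)$. For every $b\ge\max\{m_+,m_-\}$,
\begin{equation}\label{fine}
\Delta_v(g;p,q)\ge-\int_0^1\Big[\big(b-g(\gamma(t)+v)\big)_++\big(b-g(\gamma(t)-v)\big)_+\Big]\,dt.
\end{equation}
In particular,
\begin{equation}\label{coarse}
\Delta_v(g;p,q)\ge-|m_+-m_-|.
\end{equation}
\end{lemma}
\begin{proof}
For $j\in\{-1,0,1\}$ and $s>b$, the set $I_j(s)=\{t\in[0,1]:g(\gamma(t)+jv)<s\}$ is an interval. Both $I_1(s)$ and $I_{-1}(s)$ are nonempty, and quasiconvexity gives $\frac12(I_1(s)+I_{-1}(s))\subset I_0(s)$. Hence $|I_1(s)|+|I_{-1}(s)|\le2|I_0(s)|$. For $\hat g=\max\{g,b\}$ we have
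\[
\int_0^1\hat g(\gamma(t)+jv)\,dt=b+\int_b^\infty\big(1-|I_j(s)|\big)\,ds,
\]
so $\Delta_v(\hat g;p,q)\ge0$. Since $g=\hat g-(b-g)_+$, this yields \eqref{fine}. Taking $b=\max\{m_+,m_-\}$ yields \eqref{coarse}.
\end{proof}

Estimate \eqref{coarse} is useless for a summand that becomes very negative near the segment. However, $n-1$ such summands can be dealt with by the choice of $v$. We use the Borsuk--Ulam theorem \cite{Matousek}: a continuous map from a sphere in $\R^n$ to $\R^{n-1}$ takes equal values at some pair of antipodal points.

\begin{lemma}\label{BU}
Let $g_1,\dots,g_k$, with $k\le n-1$, be quasiconvex and bounded on $K=[p,q]+\cB(0;r)\subset\R^n$. Suppose that each is continuous at $\gamma(t)$ for almost every $t\in[0,1]$. Then
\[
\sup_{\|v\|=r}\Delta_v(g_1+\dots+g_k;p,q)\ge0.
\]
\end{lemma}
\begin{proof}
Assume first that all $g_i$ are continuous. Then the functions $m_i(v)=\min_tg_i(\gamma(t)+v)$ are continuous on the sphere $\|v\|=r$. By the Borsuk--Ulam theorem, there is $v$ with $m_i(v)=m_i(-v)$ for all $i$. By \eqref{coarse}, $\Delta_v(g_i;p,q)\ge0$ for all $i$.

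In general, let $b$ be a common lower bound of the $g_i$ on $K$, and enumerate the rationals greater than $b$ as $s_1,s_2,\dots$. Define
\[
g_i^N(x)=\max_{j\le N}\,\min\big\{s_j,\ b+N\dist(x,\{y\in K:g_i(y)<s_j\})\big\},
\]
where $\dist(x,\emptyset)=\infty$. These functions are continuous and quasiconvex. They satisfy $b\le g_i^N\le g_i$ on $K$ and converge to $g_i$ at its points of continuity. Let $v_N$ be the vector given by the first case for $g_1^N,\dots,g_k^N$. Then
\[
\Delta_{v_N}(g_i;p,q)\ge-2\int_0^1(g_i-g_i^N)(\gamma(t))\,dt,
\]
and the right side tends to zero by dominated convergence.
\end{proof}

Given finitely many quasiconvex functions on an open convex set $\Omega$, call a line {\em regular} if all of them are continuous at almost every point of its intersection with $\Omega$. By Lemma~\ref{reg}(a) and Fubini's theorem, almost every line in any prescribed direction is regular.

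\section{The Least Number of Summands}

In this section, we show that the constructions of Section 2 are optimal. In each proof, the summands are locally bounded by Lemma~\ref{reg}(b).

\begin{theorem}\label{lowc}
Suppose that $g_1,\dots,g_N$ are quasiconvex on $\R^n$ and that $\|x\|^4+\sum_ig_i(x)$ is bounded. Then at least $3n-1$ of the functions $g_i$ are neither convex nor bounded below.
\end{theorem}
\begin{proof}
Let $g_1,\dots,g_k$ be the summands that are neither convex nor bounded below, and suppose that $k\le3n-2$. Choose $M$ such that $|g_i|\le M$ on $\cB(0;2)$ for all $i$, and $g_i\ge-M$ on $\R^n$ for those $g_i$ that are bounded below. For $i\le k$, separate the convex set $\{g_i<-M\}$ from $\cB(0;2)$. This gives a unit vector $a_i$ with
\begin{equation}\label{half}
g_i(x)\ge-M\quad\text{whenever }\la a_i,x\ra<2.
\end{equation}

Choose a unit vector $w$ orthogonal to the first $\min\{k,n-1\}$ vectors $a_i$. At most $2n-1$ vectors remain. After replacing $w$ by $-w$ if necessary, the set
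\[
J=\{i\le k:\la a_i,w\ra>0\}
\]
has at most $n-1$ elements. Choose $p\in\B(0;1)$ such that the line $p+\R w$ is regular, and put $q=p+Sw$ with $S>0$.

Let $\|v\|=1$ and $i\notin J$. If $g_i$ is convex, then $\Delta_v(g_i;p,q)\ge0$. Otherwise $g_i\ge-M$ on the segments $[p,q]\pm v$, by \eqref{half} or by the choice of $M$. Since $g_i(p\pm v)\le M$, estimate \eqref{coarse} gives $\Delta_v(g_i;p,q)\ge-2M$. Applying Lemma~\ref{BU} to the summands indexed by $J$, we obtain
\[
\sup_{\|v\|=1}\Delta_v(-\|\cdot\|^4;p,q)\ge-C
\]
with $C$ independent of $S$. But $\|x+v\|^4+\|x-v\|^4-2\|x\|^4\ge4\|x\|^2$ for $\|v\|=1$. The left side therefore tends to $-\infty$ as $S\to\infty$, a contradiction.
\end{proof}

For bounded Hessians we need the finer estimate \eqref{fine}, together with a rigidity argument.

\begin{theorem}\label{lowb}
Let $n\ge2$. The semiconvex function $f(x)=-\|x\|^2+e^{-\|x\|^2}$ is not a sum of $2n$ quasiconvex functions on $\R^n$.
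\end{theorem}
\begin{proof}
The Hessian of $e^{-\|x\|^2}$ is bounded and is at most $4e^{-3/2}I\le I$. Thus $f$ is semiconvex and $f''\le-I$. Suppose that $f=g_1+\dots+g_{2n}$. Fix a ball $B=\cB(z;2r)$, and put
\[
s_i=\sup_Bg_i,\qquad A_i=\{g_i<s_i\}.
\]
Let $K_i$ be the recession cone of $\overline{A_i}$, with $K_i=\emptyset$ if $A_i=\emptyset$.

We claim that every unit vector $w$ belongs to at least $n$ of the cones $K_i$. Suppose not. Choose $p\in\B(z;r)$ with $p+\R w$ regular, and put $q=p+Sw$. If $w\notin K_i$, then $A_i\cap(B+[0,\infty)w)$ is bounded. Hence \eqref{fine} with $b=s_i$ gives $\Delta_v(g_i;p,q)\ge-C/S$, with $C$ independent of $S$ and of $v$ with $\|v\|=r$. At most $n-1$ summands remain, and Lemma~\ref{BU} gives
\[
-r^2\ge\sup_{\|v\|=r}\Delta_v(f;p,q)\ge-2nC/S.
\]
This fails for large $S$, which proves the claim.

Each $A_i$ is a proper convex subset of $\R^n$, because $g_i\ge s_i$ at some vertex of a simplex containing $B$. So $K_i$ lies in a closed half-space and covers at most half of the unit sphere. By the claim, each of the $2n$ cones covers exactly half. Thus $K_i$ is a closed half-space, and $A_i$ contains an open half-space $\{x:\la a_i,x\ra<c_i\}$ with $\|a_i\|=1$. The sets $A_i$ for different balls are nested, and a proper convex subset of $\R^n$ cannot contain half-spaces with two different unit normals. Hence $a_i$ does not depend on $B$.

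The convex set $\{g_i\le s_i\}$ contains this half-space and the point $z$. It therefore contains every $y$ with $\la a_i,y\ra<\la a_i,z\ra$. If $g_i$ is continuous at $z$, letting $r\to0$ gives $g_i(y)\le g_i(z)$ for all such $y$. It follows that $g_i(y)=g_i(z)$ whenever $y$ and $z$ are points of continuity with $\la a_i,y\ra=\la a_i,z\ra$.

Since $n\ge2$, we can choose $w_i\ne0$ orthogonal to $a_i$. The operator $D_ig=g(\cdot+w_i)-g$ annihilates $g_i$ almost everywhere, so $D_1\cdots D_{2n}f=0$. This product also annihilates $\|x\|^2$, because $2n\ge3$. Hence it annihilates $e^{-\|x\|^2}$. Taking Fourier transforms, we find that $\prod_j(e^{\mathrm i\la w_j,\xi\ra}-1)=0$ for every $\xi$, which is false.
\end{proof}

On a bounded domain, the count takes place facet by facet.

\begin{theorem}\label{lowd}
Let $\Omega\subset\R^n$ be nonempty, bounded, open, and convex. There is $f\in C^\infty(\Omega)$ with the following property. If $f$ differs by a bounded function from a finite sum $\sum_ig_i$ of quasiconvex functions, then $\overline\Omega$ is a polytope, and at least $mn$ of the $g_i$ are unbounded below, where $m$ is the number of facets.
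\end{theorem}
\begin{proof}
Let $f$ be any smooth function that tends to $-\infty$ at $\partial\Omega$, and suppose that $f-\sum_ig_i$ is bounded. The closed convex set
\[
E_i=\bigcap_{s\in\R}\overline{\{g_i<s\}}
\]
consists of the points near which $g_i$ is unbounded below. It does not meet $\Omega$, so it lies in a supporting hyperplane of $\Omega$. The sets $E_i$ cover $\partial\Omega$. The intersection of the corresponding open half-spaces is connected, contains $\Omega$, and misses $\partial\Omega$. Hence it equals $\Omega$, and $\overline\Omega$ is a polytope. This settles the case where $\overline\Omega$ is not a polytope.

For a polytope, let $\ell_F$ be the distance to the hyperplane of the facet $F$. We take $f=-h$, where
\[
h(x)=e^{\|x\|^2}\prod_F\ell_F(x)^{-4}.
\]
Since $(\log h)''\ge2I$, we have $h''\ge2hI$. Assign each nonempty $E_i$ to one facet containing it. If fewer than $mn$ summands are unbounded below, then some facet $F$ is assigned a set $J$ of at most $n-1$ indices.

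Let $w$ be the inner unit normal of $F$. Choose $z$ in the relative interior of $F$ with $z+\R w$ regular. No other facet contains $z$, so $z\notin E_i$ for $i\notin J$. Choose $R>0$ such that the part of $\cB(z;2R)$ on the inner side of $F$ lies in $\Omega$, and all $g_i$ with $i\notin J$ are bounded below on it.

For $0<r<R/3$, put $p=z+Rw$ and $q=z+2rw$. The summands are bounded on $\cB(p;R/3)$. Therefore \eqref{coarse} for $i\notin J$ and Lemma~\ref{BU} for $i\in J$ give
\[
\inf_{\|v\|=r}\Delta_v(h;p,q)\le C
\]
with $C$ independent of $r$. On the other hand, $h\ge cr^{-4}$ within distance $r$ of the segment $[z+2rw,z+3rw]$, where $c>0$ is independent of $r$. This segment makes up a fraction at least $r/R$ of $[p,q]$. Hence $\Delta_v(h;p,q)\ge2c/(Rr)$ for all $\|v\|=r$. Letting $r\to0$ gives a contradiction.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{main}]
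The upper bounds, and the assertions about strong convexity and strong quasiconvexity, follow from Proposition~\ref{upab} and Theorems~\ref{upc} and~\ref{upd}. For $x_0\in\Omega$, Lemma~\ref{ray} shows that $-\|x-x_0\|^2$ is not a sum of $n$ quasiconvex functions, so its rank is at least $n$. Theorems~\ref{lowb} and~\ref{lowc} give the lower bounds in (b) and (c). Theorem~\ref{lowd} gives the one in (d), since a convex function on a bounded open convex set is bounded below.
\end{proof}

\begin{corollary}\label{pure}
Let $n\ge2$.
\begin{enumerate}
\item The least $k$ such that every semiconvex function on $\R^n$ is a sum of $k$ quasiconvex functions is $2n+1$. On a nonempty bounded open convex set, it is $n+1$, and it is the same for strongly quasiconvex summands.
\item The least $k$ such that every $C^2$ function on $\R^n$ is a sum of $k$ quasiconvex functions, at least one of them strongly quasiconvex, is $3n$.
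\item The least $k$ such that every continuous function on $\R^n$ is a uniform limit on $\R^n$ of functions of rank at most $k$ is $3n-1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Proposition~\ref{upab}, Theorem~\ref{lowb}, and Lemma~\ref{ray}. Part (b) follows from Theorems~\ref{upc} and~\ref{lowc}, since a strongly quasiconvex summand is bounded below by Lemma~\ref{reg}. The same two theorems give (c), because continuous functions are uniform limits of smooth ones.
\end{proof}

If no summand in (b) is required to be strongly quasiconvex, our results show that the least number is $3n-1$ or $3n$. We do not decide which.

\section{Sums of Strongly Quasiconvex Functions in Infinite Dimensions}

By Lemma~\ref{ray}, the function $-\|x\|^2$ on the unit ball of an infinite-dimensional Hilbert space is not a finite sum of quasiconvex functions. In this section, we show that the role of the dimension is taken by the number of directions in which convexity fails.

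\begin{proposition}\label{global}
Let $f$ be Lipschitz on a bounded convex subset of a normed space. Suppose that $F=f+M\sum_{i=1}^k\xi_i^2$ is strongly convex for some $M>0$ and continuous linear functionals $\xi_i$. Then $f$ is a sum of $k+1$ strongly quasiconvex functions.
\end{proposition}
\begin{proof}
Take $g_i=\frac{F}{k+1}-M\xi_i^2+C\xi_i$ for $i=1,\dots,k$, and $g_0=\frac{F}{k+1}-C\sum_i\xi_i$. The function $g_0$ is strongly convex, and Lemma~\ref{tilt} applies to the others for large $C$.
\end{proof}

In a Hilbert space, there is an exact local formula. A quadratic form $Q$ is {\em coercive} on a subspace if $Q(v)\ge c\|v\|^2$ there for some $c>0$.

\begin{definition}
Let $f$ be $C^2$ near a point $x_0$ of a Hilbert space, and let $T=\ker f'(x_0)$. The {\em extended Morse index} $\nu(f,x_0)$ is the least codimension in $T$ of a closed subspace of $T$ on which $f''(x_0)$ is coercive. It is $\infty$ if no such subspace has finite codimension.
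\end{definition}

We need the standard lemma of Finsler. If a bounded quadratic form $Q$ is coercive on $Y=\bigcap_{i}\ker\xi_i$, for finitely many continuous linear functionals $\xi_i$, then $Q+M\sum_i\xi_i^2$ is coercive on the whole space for large $M$. Indeed, for $v=y+w$ with $y\in Y$ and $w\in Y^\perp$, we have $Q(v)\ge c\|y\|^2-C\|w\|^2$ and $\sum_i\xi_i(v)^2\ge c'\|w\|^2$ with positive constants.

\begin{theorem}\label{morse}
Let $f$ be $C^2$ near a point $x_0$ of a Hilbert space. The least $k$ such that $f$ is a sum of $k$ strongly quasiconvex functions on some ball around $x_0$ is $\nu(f,x_0)+1$. In particular, such a decomposition exists if and only if $\nu(f,x_0)<\infty$.
\end{theorem}
\begin{proof}
Assume that $x_0=0$, and write $Q=f''(0)$ and $\nu=\nu(f,0)$.

Suppose that $f$ is a sum of $k$ such functions, and let $\sigma>0$ be the sum of their parameters. Apply Lemma~\ref{ray} in a $k$-dimensional subspace of $T$. By Taylor's formula, this subspace contains a unit vector $v$ with $Q(v)\ge\sigma/4$. Consider the self-adjoint operator on $T$ that represents $Q$. Its spectral subspace for $(-\infty,\sigma/8]$ must have dimension at most $k-1$, and $Q$ is coercive on the orthogonal complement. Hence $\nu\le k-1$.

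For the converse, we first treat a function $g$ with $\nu(g,0)=0$. Put $\xi=g'(0)$ and $h=g-\xi$. By Finsler's lemma and the continuity of $g''$, there are $M,\sigma>0$ such that $h+M\xi^2$ is $2\sigma$-strongly convex near $0$. As $r\to0$, both the Lipschitz constant of $h$ and the oscillation of $\xi$ on $\B(0;r)$ tend to zero. Lemma~\ref{tilt} with $C=1$ shows that $g$ is strongly quasiconvex on a small ball.

Now let $\nu<\infty$ and $\xi_0=f'(0)$. Choose $\xi_1,\dots,\xi_\nu$ such that $Q$ is coercive on $\bigcap_{i=0}^\nu\ker\xi_i$. Choose $M,c>0$ with $Q+2M\sum_{i=0}^\nu\xi_i^2\ge c\|\cdot\|^2$. For $\eps>0$, put
\[
g_i=\eps\|\cdot\|^2-M\xi_i^2+\eps\xi_i\quad(1\le i\le\nu),\qquad g_0=f-\sum_{i=1}^\nu g_i.
\]
Clearly $\nu(g_i,0)=0$ for $i\ge1$. If $v\in\ker g_0'(0)$, then $\xi_0(v)=\eps\sum_{i\ge1}\xi_i(v)$, and so
\[
g_0''(0)(v)\ge c\|v\|^2-2M\eps^2\Big(\sum_{i\ge1}\xi_i(v)\Big)^2-2\nu\eps\|v\|^2.
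\]
Thus $\nu(g_0,0)=0$ for small $\eps$, and all $\nu+1$ summands are strongly quasiconvex near $0$.
\end{proof}

For one summand, this is the classical condition on the Hessian along the tangent hyperplane, which goes back to Arrow and Enthoven \cite{AE}.

\begin{example}
On $H_0^1(0,\pi)$, let $f(u)=\int_0^\pi\big((u')^2-\lambda u^2\big)\,dt$ with $\lambda\ge0$. Expansion in the sine basis gives $\nu(f,0)=\lfloor\sqrt\lambda\rfloor$. By Proposition~\ref{global} and Theorem~\ref{morse}, the least number of strongly quasiconvex summands of $f$ on any ball centered at $0$ is $\lfloor\sqrt\lambda\rfloor+1$.
\end{example}

\section{Some Counterexamples on Sums}

We close by showing that two restrictions in Theorem~\ref{main} are necessary.

\subsection{Functions with Almost Lipschitz Gradient}

A function with Lipschitz gradient on a ball is a sum of $n+1$ strongly quasiconvex functions. No weaker modulus of continuity of the gradient guarantees any finite decomposition. To prove this, we need a direction along which all summands are monotone.

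\begin{lemma}\label{mono}
Let $g$ be quasiconvex on an open ball $B\subset\R^n$, and let $U\subset\R^n\setminus\{0\}$ be nonempty and open. There exist an open ball $B'\subset B$, a nonempty open set $U'\subset U$, and a sign $\eps$ such that $g$ is nondecreasing on $B'$ in the direction $\eps w$ for every $w\in U'$.
\end{lemma}
\begin{proof}
Suppose that there are points of continuity $x,y\in B$ with $g(x)<g(y)$ and $y-x=\eps\tau w_0$, where $\tau>0$ and $w_0\in U$. Choose neighborhoods $B'$ of $y$ and $U'$ of $w_0$ such that $z-\eps\tau w\in B$ and $g(z-\eps\tau w)<g(z)$ for all $z\in B'$ and $w\in U'$. Quasiconvexity then gives $g(z)\le g(z+\eps tw)$ whenever $t>0$ and $z+\eps tw\in B$.

If there are no such points, fix a point of continuity $x$. Then $g=g(x)$ almost everywhere on some ball in $B\cap(x+(0,\infty)U)$. On this ball $g\le g(x)$ by quasiconvexity. The set where the inequality is strict is convex and null, so it lies in a hyperplane. Hence $g$ is constant on a smaller ball.
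\end{proof}

\begin{theorem}\label{rough}
Let $n\ge2$. Let $\theta\colon[0,\infty)\to[0,1]$ be continuous, concave, and nondecreasing, with $\theta(0)=0$ and $\theta(t)/t\to\infty$ as $t\to0^+$. There is a concave $C^1$ function $f$ on $\R^n$ with
\[
\|\nabla f(x)-\nabla f(y)\|\le\theta(\|x-y\|)
\]
that is not a finite sum of quasiconvex functions on any ball.
\end{theorem}
\begin{proof}
The function $\psi(t)=\int_0^{|t|}\theta$ is convex and $1$-Lipschitz. It satisfies $|\psi'(s)-\psi'(t)|\le2\theta(|s-t|)$, and $\psi(r)/r^2\to\infty$ as $r\to0$. Take a sequence $(a_j,b_j)$ dense in the product of the unit sphere and $\R$, and put
\[
f(x)=-\sum_{j\ge1}2^{-j-1}\big[\psi(\la a_j,x\ra-b_j)-\psi(b_j)\big].
\]
This function is concave, and its gradient has the stated modulus.

Suppose that $f=\sum_{i=1}^kg_i$ on a ball. Applying Lemma~\ref{mono} $k$ times gives a ball $B$, an open set $U$, and signs $\eps_i$ that work for all summands. Since $n\ge2$, density gives $j$ such that the hyperplane $H=\{\la a_j,\cdot\ra=b_j\}$ contains a point $x_0\in B$ and is parallel to some $w\in U$. Choose $\eta>0$ with $\cB(w;\eta)\subset U$.

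The functions $G_i(t)=g_i(x_0+tw)$ are monotone near $0$. Choose $\alpha<\beta$ near $0$ at which all of them are differentiable. Put $p=x_0+\alpha w$ and $q=x_0+\beta w$, and for small $r>0$ put $v=ra_j$ and $\tau=r/\eta$. If $\eps_i=1$, then monotonicity in the directions $w\pm\eta a_j$ gives
\[
G_i(t-\tau)\le g_i(x_0+tw\pm v)\le G_i(t+\tau)\quad\text{for }\alpha\le t\le\beta.
\]
Apply \eqref{fine} with $b=G_i(\alpha+\tau)$. The quantities $(b-g_i(x_0+tw\pm v))_+$ vanish for $t\ge\alpha+2\tau$. For the other values of $t$, they are at most $G_i(\alpha+\tau)-G_i(\alpha-\tau)=O(r)$. Hence $\Delta_v(g_i;p,q)\ge-O(r^2)$. If $\eps_i=-1$, the same argument applies at $\beta$.

Thus $\Delta_v(f;p,q)\ge-O(r^2)$. But all terms of $f$ are concave and $[p,q]\subset H$, so $\Delta_v(f;p,q)\le-2^{-j}\psi(r)$. This contradicts $\psi(r)/r^2\to\infty$.
\end{proof}

Taking $\theta(t)=t\log(e/t)$ for $0<t\le1$ and $\theta(t)=1$ for $t\ge1$ gives a gradient that is H\"older continuous of every order below one.

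\subsection{Supercoercive Functions that are not Sums of Strongly Quasiconvex Functions}

Strongly quasiconvex functions on $\R^n$ grow at least quadratically \cite{Lara22,NS}, and hence so do their sums. Growth is not the only obstruction: such sums also retain convexity at infinity.

\begin{proposition}\label{poly}
\begin{enumerate}
\item If a polynomial $f$ of degree $d\ge3$ is a finite sum of strongly quasiconvex functions on $\R^n$, then its homogeneous part $f_d$ of degree $d$ is convex.
\item If $f\in C^2(\R^n)$ satisfies $f''\ge cI$ outside a ball for some $c>0$, then $f$ is a sum of $n+1$ strongly quasiconvex functions on $\R^n$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The summands are bounded below by Lemma~\ref{reg}. For fixed $v$ and $w$, estimate \eqref{coarse} shows that $\Delta_v(f;0,Sw)$ is bounded below as $S\to\infty$. Since
\[
\Delta_v(f;0,Sw)=\frac{S^{d-2}}{d-1}\la f_d''(w)v,v\ra+O(S^{d-3}),
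\]
we get $f_d''(w)\ge0$.

(b) Let $f''\ge cI$ outside $\B(0;R)$, and let $f''\ge-\mu I$ everywhere, with $\mu\ge 0$. Put $\kappa=c/(4n)$ and $M=2(\mu+c)$. For large $L$, there is a $C^1$ function $\eta\ge0$ on $[0,\infty)$ that vanishes near $0$, satisfies $\eta'\le\kappa$, and has $\eta'=-M$ on $[L-R,L+R]$. Define
\[
\ph(r)=\frac\kappa2r^2+\int_0^r\eta,\qquad g_i(x)=\ph(\|x+Le_i\|),\quad i=1,\dots,n,
\]
where $e_1,\dots,e_n$ is the standard basis. The function $s\mapsto\ph(\sqrt s)$ has slope at least $\kappa/2$, and $\|x+Le_i\|^2$ is $2$-strongly convex. So $g_i$ is $\kappa$-quasiconvex.

The Hessian of $g_i$ has radial eigenvalue $\kappa+\eta'(r)$ and tangential eigenvalues $\kappa+\eta(r)/r$. Thus $g_i''\le2\kappa I$ everywhere. On $\B(0;R)$ we have $g_i''\le2\kappa I-Mu_iu_i^{\mathsf T}$, where $u_i=(x+Le_i)/\|x+Le_i\|$. For large $L$, $\sum_iu_iu_i^{\mathsf T}\ge I/2$ on this ball. Hence $(f-\sum_ig_i)''\ge\frac c2I$ on $\R^n$.
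\end{proof}

\begin{example}
The polynomial $f(x,y)=x^4-x^2y^2+y^4+x^2+y^2$ has quartic growth and is strongly convex near its unique minimizer. Its quartic part has second derivative $-2$ in the $y$-direction at $(1,0)$. By Proposition~\ref{poly}(a), $f$ is not a finite sum of strongly quasiconvex functions on $\R^2$. By Proposition~\ref{upab}(a), it is a sum of three such functions on every ball.
\end{example}

\end{document}
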